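# Large State Weights Can Shrink the Stability Region of Carleman Controllers: Sharp Rates and the Role of Lie Brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the controller produced by $N$th-order Carleman policy iteration, with exact policy evaluation, when a positive definite state weight is multiplied by a large factor $\lambda$. The plant is analytic and input-affine, with a stabilizable linearization and independent input vectors at the origin. We prove that the controller stabilizes, with bounded overshoot, a ball of radius at least $c\lambda^{-\theta_N}$, where $\theta_1=0$, $\theta_2=1/4$ and $\theta_N=1/2$ for $N\ge3$. None of these exponents can be improved. If the input fields are involutive, one ball serves for all orders and all large weights. If instead some Lie bracket of the input fields leaves their span at the origin, the bounded-overshoot radius is of order exactly $\lambda^{-1/2}$ for each fixed $N\ge3$. We also construct a three-state quadratic plant that is globally asymptotically stable in open loop and at orders 1 and 2. For each $N\ge3$ and large $\lambda$, its closed loop escapes in finite time from a state of size $O(\lambda^{-1/2})$.

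*Key words:* Carleman linearization, policy iteration, cheap control, region of attraction, Lie brackets

## 1 INTRODUCTION

Carleman linearization allows the policy iteration of the linear quadratic regulator (LQR) to be applied to nonlinear plants. Kar, Bai and Chakrabortty [1] use it to learn polynomial controllers of any order $N$. Their stability result for the truncated design [1, Lemma 7] is local, and is stated for a sufficiently large state weight. They then suggest that larger weights give a larger stability radius. How far this local guarantee can be pushed is left open.

The controller in question is a Taylor polynomial of the optimal feedback. That series goes back to Al'brekht [2], and Lukes [3] proved its local convergence. Recent work gives an explicit Carleman form for scalar plants [4] and scalable algorithms [5]. It is known that a higher degree need not enlarge the region of validity [6]. These convergence results keep the weights fixed.

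Large weights are the subject of cheap control, which has been analyzed for linear systems [7] and strict-feedback systems [8]. Fridman [9] treats singularly perturbed regulators through invariant manifolds of the Hamiltonian system, and our Lemma 3 follows that approach. Noncommuting inputs are known to matter in singular problems, through the Goh condition [10] and the behavior of minimizing sequences [11]. The closest negative results are those of Kokotović and Marino [12] and Sussmann and Kokotović [13], where the stability region of a *linear* high-gain feedback vanishes. The mechanism below is different: the linear controller keeps a fixed region, and its nonlinear corrections destroy it. We know of no earlier rates for this loss.

In this paper, we multiply a fixed positive definite state weight by $\lambda\to\infty$. Under the assumptions of Section 2, the contributions are as follows.

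1. A guaranteed radius $c\lambda^{-\theta_N}$ with bounded overshoot, where $\theta_1=0$, $\theta_2=1/4$ and $\theta_N=1/2$ for $N\ge3$. For involutive inputs the guaranteed radius is independent of $N$ and $\lambda$ (Theorem 1).
2. A matching upper bound on the bounded-overshoot radius at each order $N\ge3$. It holds for *every* plant with a bracket outside the input span at the origin (Theorem 2).
3. A plant whose entire region of attraction has inradius of order $\lambda^{-1/2}$ for each $N\ge3$, although orders 1 and 2 stabilize it globally (Theorem 3).
4. A plant that attains the exponent $1/4$ at order 2, for bounded overshoot (Theorem 4).

Section 2 formulates the problem. Section 3 describes the controller for large weights, and Section 4 proves the general bounds. Section 5 gives the two constructions, and Section 6 concludes.

## 2 Problem Formulation

Consider the plant and cost

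$$\dot x=f(x)+g(x)u,\qquad J=\frac12\int_0^\infty(\lambda\,x^TQx+u^TRu)\,dt, \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and fixed $Q,R>0$. We assume throughout that:

- $f$ and $g=[g_1\cdots g_m]$ are analytic near the origin, and $f(0)=0$;
- $(A,B)=(\partial f(0),g(0))$ is stabilizable, and $B$ has rank $m$.

Scaling both weights together does not change the controller, so $\lambda$ is the relevant parameter. Put $\epsilon=\lambda^{-1/2}$, change inputs linearly so that $R=I$, and divide $J$ by $\lambda$. By [2,3], the Hamilton–Jacobi–Bellman equation

$$\nabla V^Tf+\tfrac12x^TQx=\tfrac{\epsilon^2}2|u^*|^2,\qquad u^*=-\epsilon^{-2}g^T\nabla V, \tag{2}$$

has a unique local analytic solution $V=\frac12x^TPx+O(|x|^3)$. Here $P>0$ solves

$$A^TP+PA+Q-\epsilon^{-2}PBB^TP=0, \tag{3}$$

and $A_c=A-\epsilon^{-2}BB^TP$ is Hurwitz.

We write $F^{(k)}$ for the homogeneous part of degree $k$ of a series $F$, and $F_{\le N}$ for its Taylor polynomial of degree $N$. For any Hurwitz matrix $A'$, the map $F\mapsto\nabla F^TA'x$ is invertible on homogeneous polynomials of positive degree. With $A'=A_c$, this determines $V^{(3)},V^{(4)},\dots$ successively from (2). We abbreviate $u_{\le N}=(u^*)_{\le N}$.

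Let $\psi_N$ list the monomials of degrees $1,\dots,N$. The iteration of [1, Section 5] evaluates a policy $u_{(i)}$ by $V_{(i)}=\frac12\psi_N^TP_{(i)}\psi_N$, where $P_{(i)}$ solves the Lyapunov equation of the truncated closed-loop Carleman matrix. The next policy is $u_{(i+1)}=(-\epsilon^{-2}g^T\nabla V_{(i)})_{\le N}$. We take the Lyapunov equation to be solved exactly, so none of the effects below comes from estimation error.

**Lemma 1.** *If the linear part of $u_{(0)}$ is stabilizing, then $u_{(i)}\to u_{\le N}$ coefficientwise.*

*Proof.* The truncated model gives $\dot\psi_N$ up to $O(|x|^{N+1})$. Hence $V_{(i)}$ satisfies the policy evaluation equation up to $O(|x|^{N+2})$. With $E_i=V_{(i)}-V$ and $e_i=u_{(i)}-u^*$, subtracting (2) gives

$$\nabla E_i^T(f+gu^*+ge_i)=-\tfrac{\epsilon^2}2|e_i|^2+O(|x|^{N+2}),\qquad e_{i+1}=-\epsilon^{-2}g^T\nabla E_i+O(|x|^{N+1}).$$

The lowest-order parts form Kleinman's iteration [14]. They remain stabilizing, and $e_i^{(1)},E_i^{(2)}\to0$.

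Let $2\le k\le N$, and suppose that $e_i^{(j)},E_i^{(j+1)}\to0$ for $j<k$. The terms of degree $k+1$ in the first identity give $\|E_i^{(k+1)}\|=o(1)(1+\|e_i^{(k)}\|)$. The second identity gives the same bound for $\|e_{i+1}^{(k)}\|$. Both therefore tend to zero. ∎

For $1\le\kappa\le\infty$, define the **stability radius** $d_N(\lambda;\kappa)$ as the supremum of the $r\ge0$ with the following property. Every solution of $\dot x=f+gu_{\le N}$ with $|x(0)|<r$ exists for all $t\ge0$ and tends to zero, and if $\kappa<\infty$ it satisfies $|x(t)|\le\kappa|x(0)|$.

Thus $d_N(\lambda;\infty)$ is the inradius of the region of attraction. A finite $\kappa$ also bounds the overshoot, as a quadratic Lyapunov function with bounded condition number would.

With $[a,b]=(\partial b)a-(\partial a)b$, we distinguish two cases.

- **(H1)** All brackets $[g_i,g_j]$ lie in the span of $g_1,\dots,g_m$ near the origin.
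- **(H2)** Some $[g_i,g_j](0)$ lies outside the range of $B$.

Exactly one of these holds if the fields and their first brackets span a space of constant dimension near the origin. Condition (H1) holds if $m=1$ or $g$ is constant, which covers both plants simulated in [1]. For $2\le m<n$, condition (H2) is open and dense in the first derivatives of $g$ at the origin.

Below, $c$ and $C$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ are independent of $\epsilon$.

## 3 The Controller for Large Weights

### 3.1 Slow and fast coordinates

Linear changes of state commute with truncation and affect only constants. Choose $x=(y,z)$, with $y\in\mathbb R^m$, so that $B=\binom I0$ and $Q=\operatorname{diag}(M^2,Q_z)$ with $M>0$. The pair $(A_{22},A_{21})$ is stabilizable. Hence there is $S>0$ with

$$A_{22}^TS+SA_{22}+Q_z-SA_{21}M^{-2}A_{21}^TS=0.$$

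Now take $y+M^{-2}A_{21}^TSz$ as the new $y$, and let $A$ and $Q$ refer to these coordinates. The matrix $B$ is unchanged, and completing the square gives

$$x^TQx+2z^TS(A_{21}y+A_{22}z)=|My|^2. \tag{4}$$

Setting $y=0$ shows that $SA_{22}+A_{22}^TS<0$, so $A_{22}$ is Hurwitz. Write $f=\binom{f_y}{f_z}$ and $g=\binom{G_y}{G_z}$, and put

$$D=\begin{pmatrix}\epsilon I&0\\0&I\end{pmatrix},\qquad L_0=\begin{pmatrix}-M&0\\A_{21}&A_{22}\end{pmatrix}.$$

The next lemma is standard in cheap control; see [7].

**Lemma 2.** *For small $\epsilon$,*

$$P=\begin{pmatrix}\epsilon P_1&\epsilon^2P_2\\ \epsilon^2P_2^T&S+\epsilon^2P_3\end{pmatrix},$$

*where the $P_j$ are analytic in $\epsilon$ at $0$ and $P_1(0)=M$. Consequently $D^{-1}P$ is bounded and $DA_c=L_0+O(\epsilon)$.*

*Proof.* Substitute this form into (3) and use (4). Divide the blocks $(1,2)$ and $(2,2)$ by $\epsilon$ and $\epsilon^2$. At $\epsilon=0$ the equations become

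$$P_1^2=M^2,\qquad P_1(A_{12}-P_2)=0,\qquad A_{22}^TP_3+P_3A_{22}=P_2^TP_2-A_{12}^TP_2-P_2^TA_{12}.$$

Their Jacobian at the solution with $P_1=M$ is block triangular and invertible. The implicit function theorem gives an analytic branch. This branch is positive definite for small $\epsilon>0$, so it equals $P$. ∎

The matrix $L_0$ is block triangular with Hurwitz diagonal blocks, and $\epsilon^{-1}\int_0^\infty\|e^{-Mt/\epsilon}\|dt$ does not depend on $\epsilon$. Solving one block at a time gives a constant $C_1$ for which the following hold in the supremum norm, for all $\epsilon\le1$.

- **(L1)** If $D\dot x=L_0x+b$ on an interval starting at $0$, then $\|x\|\le C_1(|x(0)|+\|b\|)$ there.
- **(L2)** For bounded continuous $b$, the equation $D\dot\eta=-L_0^T\eta+b$ has a unique bounded solution on $[0,\infty)$, and $\|\eta\|\le C_1\|b\|$.

Put $a=1/(4C_1)$. Applying (L1) to $e^{at}x$ gives one more estimate.

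- **(L3)** If $D\dot x=L_0x+b$ and $|b|\le a|x|$ on $[0,t]$, then $|x(t)|\le2C_1e^{-at}|x(0)|$.

Under (H1), the Frobenius theorem provides an analytic map $\tilde z=z+O(|x|^2)$ with $(\partial\tilde z)g=0$. We call $(y,\tilde z)$ the *Frobenius coordinates*. In them $G_z\equiv0$, the matrices $A$ and $B$ are unchanged, and the state cost is $\frac12x^TQx+O(|x|^3)$. Truncation of the controller is always performed in the original coordinates.

### 3.2 Domain of the series

Let $v=\epsilon u^*$. Put $\rho=\epsilon$ in general. Under (H1) we may take $\rho=1$ instead.

**Lemma 3.** *For small $\epsilon$, the maps $v$ and $\nabla V$ extend holomorphically to the complex ball $|x|<c\rho$. There they satisfy $|v|+|\nabla V|\le C|x|$.*

*Proof.* When $\rho=1$, work in Frobenius coordinates. This is a fixed local biholomorphism, so the conclusion transfers back. Let $\ell$ denote the state cost.

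Along an optimal trajectory, $p=\nabla V(x)=(p_y,q)$ satisfies the adjoint equation, and $\epsilon v=-g^Tp$. Thus

$$p_y=-G_y^{-T}(\epsilon v+G_z^Tq), \tag{5}$$

and we may use $\pi=(-v,q)$ in place of $p$. Differentiating $p^Tg_i$ gives the system

$$\begin{aligned}
\epsilon\dot y&=\epsilon f_y+G_yv,\qquad\qquad \dot z=f_z+\epsilon^{-1}G_zv,\\
-\epsilon\dot v_i&=-g_i^T\nabla\ell+p^T[f,g_i]+\epsilon^{-1}\textstyle\sum_jv_j\,p^T[g_j,g_i],\\
\dot q&=-\nabla_z\ell-(\partial_zf)^Tp-\epsilon^{-1}\textstyle\sum_jv_j(\partial_zg_j)^Tp.
\end{aligned}$$

After substituting (5), this reads $(D\dot x,D\dot\pi)=F_0(x,\pi,\epsilon)+\epsilon^{-1}F_1(x,\pi)$. Both $F_0$ and $F_1$ are analytic, and $F_1$ vanishes to second order at the origin. If $G_z\equiv0$, then $p_y$ is a multiple of $\epsilon$, and the lower blocks of $[g_j,g_i]$ and $\partial_zg_j$ vanish. In that case $F_1=0$.

To first order in $(x,p)$, we have $\pi=D^{-1}p$. Put $\eta=\pi-D^{-1}Px$. By (3), the linearized system is

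$$D\dot x=DA_cx-BB^T\eta,\qquad D\dot\eta=-(DA_c)^T\eta.$$

Also $D\dot\eta=D\dot\pi-PD^{-1}(D\dot x)$, and $PD^{-1}$ is bounded by Lemma 2. So, with $\xi=(x,\eta)$, the full system is

$$D\dot x=L_0x-BB^T\eta+n_1(\xi),\qquad D\dot\eta=-L_0^T\eta+n_2(\xi).$$

The $n_j$ are holomorphic on a fixed ball, vanish at $0$, and satisfy $\|\partial n_j(\xi)\|\le C(\epsilon+|\xi|/\rho)$.

Fix $x_0\in\mathbb C^n$. Given a bounded continuous path $\xi$, insert it into $n_1$ and $n_2$. Solve for a new $\eta$ by (L2), and then for a new $x$ with $x(0)=x_0$ by (L1). For small $c'$ and $\epsilon$, this map has Lipschitz constant at most $1/2$ on $\|\xi\|\le c'\rho$. It preserves that ball when $|x_0|<c\rho$.

Its fixed point satisfies $\|\xi\|\le C|x_0|$. As a uniform limit of iterates, it is holomorphic in $x_0$. For sufficiently small real $x_0$, the optimal trajectory lies in the ball and is therefore the fixed point. Evaluating at $t=0$ extends $v$ and $\nabla_zV$, and (5) extends $\nabla_yV$. ∎

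### 3.3 Limit of the rescaled controller

Put $X=(Y,Z)=x/\epsilon$ and $w_\epsilon(X)=u^*(\epsilon X)$. Define a skew-symmetric matrix, linear in $Z$, by

$$\Omega(Z)_{ij}=\tfrac12Z^TS\,[g_j,g_i]_z(0),$$

where the subscript $z$ denotes the lower block. Condition (H2) says exactly that $\Omega\not\equiv0$.

**Lemma 4.** *Every Taylor coefficient of $w_\epsilon$ is analytic in $\epsilon$ at $0$. The limit is $w_0=-K(Z)Y$, where $K$ is analytic near $0$ and*

$$K(0)=M,\qquad K^TK=M^2,\qquad K-K^T=2\Omega(Z). \tag{6}$$

*Proof.* By Lemma 3 and (5), $\nabla V=O(\epsilon)$ and $\nabla_yV=O(\epsilon^2)$ on $|x|<c\epsilon$. Hence

$$\epsilon^{-2}V(\epsilon X)=U_\epsilon(Z)+\epsilon T_\epsilon(Y,Z),\qquad T_\epsilon(0,Z)=0.$$

Here $U_\epsilon$, $T_\epsilon$ and $w_\epsilon$ are holomorphic and uniformly bounded on a fixed ball. By Lemma 2 and Cramer's rule in the recursion for $V^{(k)}$, their Taylor coefficients are meromorphic in $\epsilon$ at $0$. Being bounded, the coefficients are analytic there. The three functions therefore converge locally uniformly.

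Let $\Gamma(X)$ be the linear part of $G_z$, and put $\Phi=U_0-\frac12Z^TSZ$. Lemma 2 gives $\Phi=O(|Z|^3)$ and $w_0=-MY+O(|X|^2)$. Passing to the limit in (2) and using (4), we get

$$-w_0=\nabla_YT_0+\Gamma(X)^T\nabla U_0, \tag{7}$$

$$\tfrac12|w_0|^2=\tfrac12|MY|^2+\nabla\Phi^T(A_{21}Y+A_{22}Z). \tag{8}$$

For each small real $Z$, the implicit function theorem gives a zero of $w_0(\cdot,Z)$. The right side of (8) therefore has minimum zero in $Y$. This means that

$$\nabla\Phi^TA_{22}Z=\tfrac12|M^{-1}A_{21}^T\nabla\Phi|^2.$$

A lowest nonzero part $\Phi^{(k)}$ would have $k\ge3$. Since $2k-2>k$, it would satisfy $(\nabla\Phi^{(k)})^TA_{22}Z=0$, which is impossible because $A_{22}$ is Hurwitz. Thus $\Phi=0$ and $|w_0|=|MY|$.

It follows that $w_0=-K(Z)Y+O(|Y|^2)$ with $K^TK=M^2$ and $K(0)=M$. Differentiating (7) in $Y$ and taking the skew part gives $K-K^T=2\Omega$.

Finally, suppose that $w_0$ had a lowest nonzero part of degree $j\ge2$ in $Y$. By (7), this part is $-\nabla_Y\widetilde T$, with $\widetilde T$ homogeneous of degree $j+1$ in $Y$. Then $|w_0|^2=|MY|^2$ gives $(\nabla_Y\widetilde T)^TK(Z)Y=0$. Since $-K(Z)$ is Hurwitz for small $Z$, we get $\widetilde T=0$, a contradiction. ∎

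## 4 Stability Analysis

### 4.1 Guaranteed radius

**Theorem 1.** *There are $c,\kappa_0,\lambda_0>0$, depending only on $f,g,Q,R$, such that for all $\lambda\ge\lambda_0$,*

$$d_1(\lambda;\kappa_0)\ge c,\qquad d_2(\lambda;\kappa_0)\ge c\lambda^{-1/4},\qquad d_N(\lambda;\kappa_0)\ge c\lambda^{-1/2}\quad(N\ge3).$$

*Under (H1), $d_N(\lambda;\kappa_0)\ge c$ for all $N\ge1$ and $\lambda\ge\lambda_0$.*

*Proof.* **General order.** Lemma 3 and Cauchy's estimates give $|v^{(k)}(x)|\le C\rho\,(|x|/(c\rho))^k$. Lemma 2 gives $v^{(1)}=-My+O(\epsilon|x|)$. Summing on a smaller ball $|x|\le c\rho$, we obtain, uniformly in $N$,

$$v_{\le N}=-My+O(\epsilon|x|+|x|^2/\rho).$$

The closed loop is

$$\epsilon\dot y=\epsilon f_y+G_yv_{\le N},\qquad \dot z=f_z+\epsilon^{-1}G_zv_{\le N}.$$

In general $G_z=O(|x|)$, and under (H1) we pass to Frobenius coordinates, where $G_z=0$. In both cases $D\dot x=L_0x+b$ with $|b|\le C(\epsilon+|x|/\rho)|x|$. For small $\epsilon$, we thus have $|b|\le a|x|$ on a ball of radius $c\rho$. By (L3), solutions starting in a fixed fraction of this ball never leave it, and they decay exponentially with uniform constants. This proves the bound for $N\ge3$ and the statement under (H1).

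**Orders 1 and 2.** Lemma 4 gives $v^{(2)}=-\epsilon^{-1}K^{(1)}(z)y+O(|x|^2)$. The linear terms of $K^TK=M^2$ show that $MK^{(1)}(z)$ is skew-symmetric. With $\chi=N-1\in\{0,1\}$,

$$v_{\le N}=-My+O(\epsilon|x|)+\chi\big(-\epsilon^{-1}K^{(1)}(z)y+O(|x|^2)\big).$$

Put $\hat z=z-G_z(0,z)G_y(0,z)^{-1}y$. Then $\hat z=z+O(|x|^2)$, and $(\partial\hat z)g=O(|y|)$ because it vanishes on $y=0$. The function

$$W=\tfrac12y^TMy+\tfrac12\hat z^TS\hat z$$

does not depend on $\epsilon$ and is comparable to $|x|^2$. We use $G_y=I+O(|x|)$, $y^TMK^{(1)}y=0$ and $SA_{22}+A_{22}^TS<0$ to obtain

$$\dot W\le-\frac c\epsilon|y|^2-c|\hat z|^2+C\Big(|x||y|+|x|^3+\frac{|x||y|^2}\epsilon\Big)+C\chi\Big(\frac{|x|^2|y|^2}{\epsilon^2}+\frac{|x|^2|y|}\epsilon\Big).$$

By Young's inequality, the two terms linear in $|y|$ contribute at most $\frac{c}{2\epsilon}|y|^2+C(\epsilon+\chi|x|^2/\epsilon)|x|^2$. Hence $\dot W\le-c|x|^2$ whenever $\epsilon$, $|x|$ and $\chi|x|^2/\epsilon$ are below a fixed small constant. This gives a fixed radius for $N=1$, and the radius $c\sqrt\epsilon$ for $N=2$. ∎

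The constant lower bounds cannot be replaced by growing ones. For example, $\dot y=u$, $\dot z=-z+z^2$ has stability radius at most 1 under any controller.

### 4.2 Loss of radius under (H2)

Equation (6) says that $K=OM$ for an orthogonal matrix $O$ with $OM-MO^T=2\Omega$. This is the equation of Moser and Veselov [15]. We combine the associated matrix-polynomial factorization with a Bode-type integral to find the signs of all coefficients of $\operatorname{tr}K$.

**Lemma 5.** *Let $Z$ be real with $\Omega(Z)\ne0$. Then, for small $\zeta$,*

$$\operatorname{tr}K(\zeta Z)=\operatorname{tr}M-\sum_{j\ge1}a_j\zeta^{2j},\qquad\text{with }a_j>0\text{ for all }j.$$

*Proof.* Write $K=K(\zeta Z)$ and $\Omega=\Omega(Z)$, with $\zeta$ small and real. By (6),

$$(K^T-i\omega I)(K+i\omega I)=M^2+\omega^2I-2i\omega\zeta\Omega.$$

Taking determinants gives $\det(K^2+\omega^2I)=\det(M^2+\omega^2I)\det(I-\zeta\Theta(\omega))$, where

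$$\Theta(\omega)=2i\omega\,(M^2+\omega^2I)^{-1/2}\,\Omega\,(M^2+\omega^2I)^{-1/2}.$$

For $\operatorname{Re}k>0$, we have $\int_{\mathbb R}\log|1+k^2/\omega^2|\,d\omega=2\pi\operatorname{Re}k$. Applying this to the eigenvalues of $K$ and of $M$ gives

$$\operatorname{tr}K-\operatorname{tr}M=\frac1{2\pi}\int_{\mathbb R}\log\det(I-\zeta\Theta(\omega))\,d\omega.$$

The matrix $\Theta$ is Hermitian and nonzero for $\omega\ne0$, and $\|\Theta\|\le C/(1+|\omega|)$. Since $\Theta^T=-\Theta$, its odd powers have trace zero. Expanding the logarithm gives

$$a_j=\frac1{4\pi j}\int_{\mathbb R}\operatorname{tr}\Theta(\omega)^{2j}\,d\omega>0.\qquad∎$$

**Theorem 2.** *Assume (H2). There is a constant $\bar c$, depending only on $f,g,Q,R$, with the following property. For every $N\ge3$ and every finite $\kappa$, there is $\lambda_1(N,\kappa)$ such that*

$$d_N(\lambda;\kappa)\le\bar c\,\lambda^{-1/2}\qquad\text{for all }\lambda\ge\lambda_1(N,\kappa).$$

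*Proof.* Choose $Z$ with $\Omega(Z)\ne0$, and $\zeta$ with $a_1\zeta^2>\operatorname{tr}M$. Put $Z_*=\zeta Z$. This choice does not involve $N$ or $\kappa$. Lemma 5 determines the coefficients of the polynomial $\operatorname{tr}K_{\le N-1}$ along this ray. For every $N\ge3$, it gives

$$\operatorname{tr}K_{\le N-1}(Z_*)\le\operatorname{tr}M-a_1\zeta^2<0.$$

So $-K_{\le N-1}(Z_*)$ has an eigenvalue with positive real part. Hence there is a unit vector $Y_*$ for which $\exp(-\tau K_{\le N-1}(Z_*))Y_*$ is unbounded on $\tau\ge0$.

In the time $\tau=t/\epsilon$, the closed loop is

$$X'=f(\epsilon X)+g(\epsilon X)\,(w_\epsilon)_{\le N}(X).$$

By Lemma 4, this vector field converges in $C^1$ on every compact set to that of

$$Y'=-K_{\le N-1}(Z)Y,\qquad Z'=0.$$

The limiting solution from $X_*=(Y_*,Z_*)$ exceeds $\kappa|X_*|$ in norm at some finite time. By continuous dependence, so does the true solution when $\epsilon$ is small. Its initial state has norm $\epsilon(1+|Z_*|^2)^{1/2}$. ∎

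Under (H2), Theorems 1 and 2 show that $d_N(\lambda;\kappa)$ has order exactly $\lambda^{-1/2}$ for every $N\ge3$ and $\kappa_0\le\kappa<\infty$. This holds for every drift and all weights $Q,R$ allowed in Section 2, while the LQR keeps a fixed radius.

## 5 Examples

### 5.1 Case 1: Finite escape at every order $N\ge3$

Consider the following variant of Brockett's nonholonomic integrator [16], with $Q=\operatorname{diag}(1,1,2)$ and $R=I$:

$$\begin{aligned}
\dot y_1&=-\tfrac12y_1+u_1,\qquad \dot y_2=-\tfrac12y_2+u_2,\\
\dot z&=-z-y_1^2-y_2^2+(y_1-y_2)u_1+(y_1+y_2)u_2.
\end{aligned} \tag{9}$$

**Theorem 3.** *The origin of (9) is globally asymptotically stable under $u=0$, and under $u_{\le1}$ and $u_{\le2}$ for every $\lambda>0$. For each $N\ge3$, there are $C_N$ and $\lambda_N$ such that, for all $\lambda\ge\lambda_N$, some closed-loop solution with $|x(0)|\le C_N\lambda^{-1/2}$ escapes in finite time. Consequently, for large $\lambda$,*

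$$c\lambda^{-1/2}\le d_N(\lambda;\infty)\le C_N\lambda^{-1/2}.$$

*Proof.* **The series.** Regard $y$ and $u$ as complex numbers. The problem is invariant under their simultaneous rotation. By uniqueness, $V=\epsilon^2h(\sigma,Z)$ for a power series $h$ in

$$\sigma=|y|^2/(2\epsilon),\qquad Z=z/\epsilon.$$

Put $\alpha=\partial_\sigma h+\partial_Zh$ and $\beta=\partial_Zh$. Then $u^*=-\epsilon^{-1}(\alpha+i\beta)y$, and (2) becomes

$$\sigma(\alpha^2+\beta^2-1)+\epsilon\big(\sigma\partial_\sigma h+(Z+2\sigma)\partial_Zh-Z^2\big)=0. \tag{10}$$

Write $h=\sum_j\sigma^jh_j(Z)$. The terms of order $\sigma^0$ give $h_0=Z^2/2$, so $\beta(0,Z)=Z$. For $\mu(Z)=\alpha(0,Z)=h_1+Z$, the terms of order $\sigma$ give

$$\mu^2+Z^2-1+\epsilon(\mu+Z\mu')=0,\qquad \mu(0)=\sqrt{1+\epsilon^2/4}-\epsilon/2>0.$$

Each remaining coefficient of $h$, say that of $\sigma^jZ^l$, is found from earlier ones by dividing by $2j\mu(0)+\epsilon(j+l)$. Thus all coefficients are continuous in $\epsilon\ge0$, and $\mu$ is even for every $\epsilon$.

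At $\epsilon=0$, we have $\alpha^2+\beta^2=1$. With $\phi(Z)=\sqrt{1-Z^2}$, this yields

$$\alpha(0,Z)=\phi,\qquad\partial_\sigma\beta(0,Z)=\phi'-1,\qquad\partial_\sigma\alpha(0,Z)=(\phi')^2-\phi'. \tag{11}$$

The controller $u_{\le N}$ retains the monomials $\sigma^jZ^l$ of $\alpha$ and $\beta$ with $2j+l\le N-1$. Call the resulting polynomials $\alpha_N$ and $\beta_N$. In the time $\tau=t/\epsilon$, the closed loop gives

$$\sigma'=-\sigma(2\alpha_N+\epsilon),\qquad Z'=-2\sigma(\alpha_N+\beta_N+\epsilon)-\epsilon Z. \tag{12}$$

**Orders 1 and 2.** Here $\alpha_N=\mu(0)>0$, and $\beta_N$ is $0$ or $Z$. So $\sigma$ decays exponentially. Then $Z$ obeys a linear equation with damping at least $\epsilon$ and exponentially decaying forcing, so it also tends to zero. The same argument with $\alpha_N=\beta_N=0$ covers $u=0$. In each case the linearization is Hurwitz.

**Orders $N\ge3$.** Let $k\ge2$ be the largest even integer not exceeding $N-1$, and put $\chi=N-1-k\in\{0,1\}$. The coefficient of $Z^k$ in $\phi$ is $-\gamma$ for some $\gamma>0$.

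The only retained monomials with $j+l\ge k$ are $Z^k$ and, when $\chi=1$, also $\sigma Z^{k-1}$ and $Z^{k+1}$. The last one has coefficient zero in both $\alpha$ and $\beta$ for every $\epsilon$, because $\mu$ is even and $\beta(0,Z)=Z$. By (11), the coefficients of $\sigma Z^{k-1}$ in $\alpha$ and $\beta$ tend to $\gamma k$ and $-\gamma k$.

Consider the region

$$\mathcal W=\{Z\ge Z_*,\ \ \epsilon\le\sigma\le2Z\}.$$

On $\mathcal W$, all other monomials are $O(Z^{k-1})$, and $\epsilon Z\le\sigma Z$. We can therefore fix $Z_*$ large so that, for all small $\epsilon$, (12) takes the following form on $\mathcal W$:

$$\sigma'=2\gamma\sigma Z^k\Big(1-\frac{\chi k\sigma}Z+r_1\Big),\qquad Z'=2\gamma\sigma Z^k(1+r_2),\qquad|r_1|,|r_2|\le\tfrac14.$$

The vector field points strictly into $\mathcal W$ on each boundary piece:

- On $Z=Z_*$, we have $Z'>0$.
- On $\sigma=\epsilon$, we have $\sigma'>0$ once $k\epsilon/Z_*<3/4$.
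- On $\sigma=2Z$, we have $\sigma'-2Z'\le2\gamma\sigma Z^k(\frac54-\frac32)<0$.

Thus $\mathcal W$ is forward invariant. In it $Z'\ge\frac32\gamma\epsilon Z^k$ with $k\ge2$, which forces finite escape. The point $(\sigma,Z)=(\epsilon,Z_*)$ corresponds to $|x|=\epsilon(2+Z_*^2)^{1/2}$. The lower bound on $d_N$ follows from Theorem 1. ∎

**Remark.** Theorem 2 does not extend to $\kappa=\infty$ for all plants. Replace the last equation of (9) by $\dot z=-z+y_1u_2-y_2u_1$, which still satisfies (H2). The same computation, now with $\alpha=\partial_\sigma h$ and with $h$ even in $Z$, gives $\beta_3=Z$ and $\alpha_3=\mu(0)-\mu_2Z^2$ for a constant $\mu_2$. Then $Z'=-(2\sigma+\epsilon)Z$, so $Z$ and subsequently $\sigma$ tend to zero. For this plant $d_3(\lambda;\infty)=\infty$, and the loss appears only as overshoot.

### 5.2 Case 2: The exponent $1/4$ at order 2

Let $y,u\in\mathbb C^2$ and $z=(z_0,z_1,z_2)\in\mathbb R^3$. Consider the bilinear plant with seven real states and four real inputs

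$$\dot y=(1+iz_0)u,\qquad\dot z_0=-z_0,\qquad\dot z_j=-z_j+\operatorname{Im}(y^*H_ju)\quad(j=1,2), \tag{13}$$

where

$$H_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad H_2=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$

Take $x^TQx=|y|^2+2|z|^2$ and $R=I$.

**Theorem 4.** *For (13) and every finite $\kappa$, there is $C_\kappa$ such that $d_2(\lambda;\kappa)\le C_\kappa\lambda^{-1/4}$ for all large $\lambda$.*

*Proof.* **The closed loop.** Put $H(z)=z_1H_1+z_2H_2$. Equation (2) gives $V^{(2)}=\frac12(\epsilon|y|^2+|z|^2)$, and hence

$$g^T\nabla V^{(2)}=\epsilon(1-iz_0)y+iH(z)y.$$

Its linear and quadratic parts are orthogonal in the real inner product, so $V^{(3)}=0$. Therefore

$$u_{\le2}=-\epsilon^{-1}(1-iz_0)y-i\epsilon^{-2}H(z)y.$$

Let $\Lambda\ge1$ and $\delta=\Lambda\sqrt\epsilon\le1$. Rescale by $x=\delta(Y,Z)$ and $t=\epsilon\tau/\Lambda^2$. On bounded sets, with $H=H(Z)$,

$$\begin{aligned}
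Y'&=-\Lambda^{-2}(1+\delta^2Z_0^2)Y+(Z_0-i/\delta)HY,\\
Z_0'&=O(\epsilon),\qquad Z_j'=-\operatorname{Re}(Y^*H_jHY)+O(\epsilon).
\end{aligned}$$

**Adiabatic reduction.** This step is the usual argument for the adiabatic theorem [17]. For $Z_1>0$, the eigenvalues of $H$ are

$$\nu_\pm=\tfrac12(Z_2\pm\Delta),\qquad\Delta=(Z_2^2+4Z_1^2)^{1/2},$$

and $\nu_+>0$. Choose smooth real orthonormal eigenvectors $e_\pm(Z)$, with $e_+'=\vartheta'e_-$ for a smooth angle $\vartheta(Z)$. Write $Y=a_+(e_++re_-)$ and $\mathcal E=|a_+|^2$.

Suppose that $|r|\le1$ and that $(\mathcal E,Z)$ stays in a fixed compact subset of $\{\mathcal E>0,\ Z_1>0\}$. Since $e_+^TH_je_+=\partial_j\nu_+$, we get

$$\begin{aligned}
Z_j'&=-\mathcal E\nu_+\partial_j\nu_++O(|r|+\delta),\\
\mathcal E'&=2\mathcal EZ_0\nu_++O(|r|+\Lambda^{-2}),\\
r'&=(i/\delta-Z_0)\Delta\,r-\vartheta'(1+r^2).
\end{aligned}$$

The constants here are independent of $\Lambda$ and $\delta$. Moreover $\vartheta'=F(\mathcal E,Z)+O(|r|+\delta)$ for a smooth function $F$.

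The corrected variable $\tilde r=r+i\delta F/\Delta$ satisfies $\tilde r'=i\Delta\tilde r/\delta+O(|\tilde r|+\delta)$. The large term is a pure rotation and does not change $|\tilde r|$. If $r(0)=0$, Gronwall's inequality gives $r=O(\delta)$ on bounded time intervals.

Start from $\mathcal E=1$, $r=0$ and $Z=(1,1,-1)$, so that $|x(0)|=2\delta$. A second use of Gronwall's inequality shows that $(\mathcal E,Z)$ stays within $O(\delta+\Lambda^{-2})$ of the solution of

$$Z_0=1,\qquad\mathcal E'=2\mathcal E\nu_+,\qquad Z_j'=-\mathcal E\nu_+\partial_j\nu_+. \tag{14}$$

This holds on any compact time interval on which that solution exists and has $Z_1>0$. For small $\delta+\Lambda^{-2}$, these estimates also keep the true solution in the compact set assumed above.

**Growth.** Using $\mathcal E$ as the independent variable in (14) gives

$$\frac{dZ_1}{d\mathcal E}=-\frac{Z_1}\Delta,\qquad\frac{dZ_2}{d\mathcal E}=-\frac{\nu_+}{2\Delta}\in[-\tfrac12,0].$$

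Hence $Z_2\le-1$, $\Delta\ge1$ and $e^{1-\mathcal E}\le Z_1\le1$. On every bounded range of $\mathcal E$, the vector $Z$ is thus bounded and $\nu_+$ is bounded away from zero. So the solution of (14) reaches $\mathcal E=4\kappa^2+1$ in finite time.

Fix $\Lambda$ large enough for that time interval, and then take $\epsilon$ small. The true solution reaches $|y|>2\kappa\delta=\kappa|x(0)|$. Therefore $d_2(\lambda;\kappa)\le2\Lambda\lambda^{-1/4}$. ∎

## 6 Conclusions and Future Work

A large state weight cannot turn the local guarantee for truncated Carleman controllers into a large stability region in general. With bounded overshoot, the worst-case radius has order $1$, $\lambda^{-1/4}$ and $\lambda^{-1/2}$ for $N=1$, $N=2$ and $N\ge3$, respectively. Involutive inputs prevent the loss, while a single bracket outside the input span at the origin forces it at every order $N\ge3$. The design of [1] assumes that $g$ is known, so both conditions can be checked before learning begins.

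Three questions remain. Our upper bounds fix $N$ before $\lambda\to\infty$, and do not cover orders that grow with the weight. For $N=2$, we have not determined the sharp rate without an overshoot bound. Finally, for plants that satisfy neither (H1) nor (H2), we have only the lower bounds of Theorem 1.
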